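# The σ-expansion of a compact connected set is a volume-preserving Lipschitz image of a box

Claude

*Autonomous unpublished manuscript*

Let $d\ge 2$, let $\mathcal C\subset\mathbb R^d$ be nonempty and compact, and let $\mathcal C_\sigma$ be the set of points within distance $\sigma>0$ of $\mathcal C$. Write $\nu$ for Lebesgue measure. We call a map $g$, defined on a convex body $K\subset \mathbb R^d$, an *$L$-parametrization* of a set $X$ if

- $g$ is $L$-Lipschitz and $g(K)=X$;
- $\det(D_xg)=1$ for almost every $x\in K$;
- $g$ is injective on the interior of $K$.¹

By the area formula, such a map satisfies $\nu(g^{-1}(\mathcal S))=\nu(\mathcal S)$ for all Borel sets $\mathcal S\subset X$.

Green [8] bounds the conductance of the speedy $r$-ball walk on $\mathcal C_\sigma$ from below by a multiple of $r/(LD_K\sqrt d)$, for $r$ at most of order $\sigma/\sqrt d$. Two hypotheses enter. The domain is a σ-expansion, which controls the local conductance. It is also assumed to be the image of a convex set under an $L$-Lipschitz map of unit Jacobian (Assumption 1 of [8]), which gives isoperimetry.

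We ask which σ-expansions satisfy the second hypothesis. The answer is that all those with connected interior do, and no others. If $\mathcal C$ is connected, $K$ can be taken to be a box and $L$ to depend only on $d$.

¹ This is what makes a map of unit Jacobian measure-preserving. Boundary points of $K$ may be identified, as they must be when $X$ has holes. So $g$ need not be globally bi-Lipschitz, which is required in [2].

## 1 Parametrizing $\mathcal C_\sigma$

**Theorem 1.** *For each $d\ge2$ there is $L_d<\infty$ such that, for every nonempty compact connected $\mathcal C\subset\mathbb R^d$ and every $\sigma>0$, the set $\mathcal C_\sigma$ has an $L_d$-parametrization defined on*
$$K=\big[0,\nu(\mathcal C_\sigma)/\sigma^{d-1}\big]\times[0,\sigma]^{d-1}.$$

**Corollary 1.** *Let $\mathcal C$ be any nonempty compact set. Then $\mathcal C_\sigma$ has an $L$-parametrization for some $L<\infty$ if and only if its interior is connected.*

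For connected $\mathcal C$, Assumption 1 can therefore be dropped from [8], with $LD_K$ replaced by $C_d\,\nu(\mathcal C_\sigma)/\sigma^{d-1}$. We do not estimate $L_d$ or $C_d$, and make no claim that they are polynomial in $d$. The dependence on $\mathcal C$ and $\sigma$ is optimal for every lattice network, however many cycles it has.

**Theorem 2.** *Let $\mathcal C$ be a nonempty connected finite union of edges of the lattice $4\sigma\mathbb Z^d$. Every $L$-parametrization of $\mathcal C_\sigma$, on any convex body $K$, satisfies*
$$LD_K\ge\frac{\nu(\mathcal C_\sigma)}{3d\,\nu_{d-1}\sigma^{d-1}}.$$

Lipschitz maps of unit Jacobian from a convex body are known for Lipschitz star-shaped domains [7, 9] (see also [17, Lemma 2.1]), for smooth domains diffeomorphic to a ball [12, 5], and for piecewise linear (PL) balls [10]. A construction by incompressible flows is proposed in [1]. For general manifolds there are continuous measure-preserving parametrizations, from the theorems of Brown and Oxtoby–Ulam (see [3]), and smooth volume-preserving embeddings of open sets [14]. Neither comes with a Lipschitz bound.

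A σ-expansion need not be a manifold. Let $A\subset[0,1]$ be a Cantor set, and let $\mathcal C\subset \mathbb R^2$ be the union of $A\times([-2,-1]\cup[1,2])$ and the boundary of $[-3,3]\times[-2,2]$. Then $\mathcal C$ is connected, and $\mathcal C_1$ has a hole at every gap of $A$. On the other hand, some geometric hypothesis is needed. A parametrized set has $\partial X\subset g(\partial K)$, so the closed Koch snowflake, whose boundary has infinite length, has no parametrization.

To prove Theorem 1 we cut $\mathcal C_\sigma$ into cells that shrink only near a set of codimension two. There are then few enough small cells to store them along the boundary of $K$. We control Jacobians throughout, since a Jacobian that is merely bounded above and below cannot always be corrected afterwards [4, 11].

By scaling, take $\sigma=1$. Let $\mathcal C$ be connected, and put $\rho=\operatorname{dist}(\cdot,\mathcal C)$ and $\Omega=\{\rho<1\}$. Then $\overline\Omega=\mathcal C_1$. The set $\partial\Omega$ is null, because it has no points of density. Constants $c,C$, and those implicit in $\asymp$, depend only on $d$.

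A small constant $\theta=\theta(d)$ is fixed in Section 2.2. Let $F$ be a $(d-1)$-simplex with barycentric coordinates $\lambda_w$, and let $v$ be a vertex of $F$. Define the *window*
$$W(F,v)=\{x\in F:\ \lambda_v\ge1-\theta/2,\ \ \lambda_w\ge\theta/(4d)\text{ for all }w\ne v\}.$$
It is a $(d-1)$-simplex in the relative interior of $F$. Distinct windows in a triangulation are disjoint.

**Lemma 1 (Cells).** *There are a triangulation of an open subset of $\mathbb R^d$ and disjoint open cells $U\subset\Omega$, covering almost all of $\Omega$, with the following properties.*

1. *Each cell $U$ lies in a simplex $\Delta_U$ of diameter $s_U$ and inradius at least $cs_U$.*
2. *Each cell owns a nonempty set of vertices of $\Delta_U$. Distinct cells in one simplex own disjoint sets.*
3. *There is a $C$-bi-Lipschitz map $\varphi_U:\Delta_U\to\overline U$ with constant positive Jacobian. It takes the interior of $\Delta_U$ onto $U$. It fixes $W(F,v)$ pointwise whenever $F$ is a facet of $\Delta_U$ and $U$ owns the vertex $v$ of $F$.*

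Two cells are *adjacent* if their simplices are distinct, share a facet $F$, and both cells own some vertex $v$ of $F$. Choose one such $v$ and call $W(F,v)$ the window of the pair. No window belongs to two pairs.

**Lemma 2 (Tree).** *The cells can be chosen so that their adjacency graph has a spanning tree consisting of a finite path, the spine, with a rooted tree hanging from each spine cell. Each cell has an integer generation $j(U)\ge0$, equal to zero exactly on the spine, such that:*

1. *$s_U\asymp2^{-j(U)}$;*
2. *the parent of $U$ has generation between $j(U)-C$ and $j(U)$;*
3. *a cell of generation $i$ has at most $C2^{(j-i)(d-2)}$ descendants of generation $j\ge i$.*

**Lemma 3 (Moving mass).** *Let $R\subset\mathbb R^d$ be a triangulated PL $d$-ball. Let $\mu,\mu'$ be measures on $R$ of equal mass, whose densities are constant on each simplex and lie in $[1/A,A]$. Then a homeomorphism of $R$ fixing $\partial R$ pointwise carries $\mu$ to $\mu'$. It is bi-Lipschitz with a constant depending only on $A$ and the triangulation.*

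These lemmas are proved in Section 2. We first deduce the theorem.

*Proof of Theorem 1.* **Blocks.** Let $k$ be a large integer. Until it is fixed, constants do not depend on it. The *level* of a cell is $\lfloor j(U)/k\rfloor$. Delete from the tree the edges of the spine and the edges between different levels, and call the components *blocks*.

For large $k$, Lemma 2 gives the following picture. There is one block of level zero for each spine cell. A block of level $n\ge1$ is a child of a block of level $n-1$, and its top cell has generation in $[nk,nk+C]$.

Let $V(P)$ be the total volume of the top cell of a block $P$ and all its descendants. Since $\nu(U)\asymp s_U^d$, a block of level $n$ satisfies
$$V(P)\asymp2^{-nkd},\qquad \#\{\text{children of }P\}\le C2^{k(d-2)}.\tag{1}$$

**Boxes.** We assign to each block a box $S_P\subset K$ of volume $V(P)$. At level zero, cut $K$ into consecutive boxes of lengths $V(P)$, in the order of the spine. Their faces $x_d=0$ and $x_d=1$ are called *floors*. Set $a_P=1$ for these blocks.

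At higher levels, $S_P$ will be a rigid copy of $S(a_P)$, where
$$S(a)=[-a,a]^{d-1}\times[0,a]$$
and $a_P$ is determined by the volume. The face $x_d=0$ is its *floor*, and the union of its other faces is its *lid*. By (1) there is $\beta=C2^{-k}$ such that $c\beta\le a_{P'}/a_P\le\beta/2$ whenever $P'$ is a child of $P$.

Take $S(1)$ as the reference box at positive levels. At level zero take $[0,V_0]\times[0,1]^{d-1}$, where $V_0=V_0(d)>0$ is a lower bound for $V(P)$. On each floor of a reference box, stand at least $c\beta^{1-d}$ disjoint copies of $S(\beta)$, called *slots*. Keep them away from the other faces and, at level zero, within the half $x_1<V_0/2$.

The number of slots is of order $2^{k(d-1)}$. By (1), we can fix $k=k(d)$ so that each floor has more slots than any block has children. Each block now has boundedly many cells.

Suppose $S_P$ has been placed. Assign distinct slots to the children of $P$; for $d=2$ the order is specified below. Remove from the reference box the copy of $S(\beta/2)$ centred on the floor of each assigned slot, and let $R$ be the closure of what remains. Define $\alpha_P:R\to S_P$ in two steps.

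First, in the slot of $P'$, move points radially from the centre of its floor. Send the lid of $S(\xi)$ to that of $S(\xi')$, where $(\xi')^d$ is an increasing affine function of $\xi^d$ and $[\beta/2,\beta]$ goes to $[a_{P'}/a_P,\beta]$. This has constant Jacobian in the slot. Second, fit the reference box to $S_P$. At positive levels use the similarity that placed $S_P$. At level zero, stretch the half without slots and translate.

The resulting dents are the boxes $S_{P'}$, and their floors lie in $\partial K$. Put $R_P=\alpha_P(R)$. Then
$$\nu(R_P)=V(P)-\sum_{P'}V(P')=\sum_{U\in P}\nu(U).\tag{2}$$
The map $2^{nk}\alpha_P$ is $C$-bi-Lipschitz. Its Jacobian is constant on each of finitely many polyhedra determined by $R$.

Each deleted edge of the tree corresponds to a *port*, the lid or end face shared by the two regions $R_P$ concerned. The ports of $R_P$ are disjoint, and $\alpha_P^{-1}$ is a similarity on each.

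**Models.** Form $M_P$ from disjoint copies of the simplices $\Delta_U$, $U\in P$, by gluing along the windows of the tree edges within $P$. Both $M_P$ and $R$ are PL balls (Lemma 7), oriented by $\mathbb R^d$. The maps $\varphi_U$ fix the windows, so they combine into a map $\varphi_P:M_P\to\mathcal C_1$.

For each deleted edge, map its port onto its window as follows. Identify the port, by the similarity that placed it, with the lid of $S(1)$ or with $[0,1]^{d-1}$. Apply a fixed PL homeomorphism onto the standard $(d-1)$-simplex, and then an affine bijection onto the window. Choose the last map so that the boundary orientations of $R_P$ and $M_P$ correspond for one of the two blocks. They then correspond for the other, since both orientations reverse.

By Lemma 7, these port maps, precomposed with $\alpha_P$, extend to an orientation-preserving PL homeomorphism $h:R\to M_P$. For $d=2$ this requires the cyclic orders of ports and windows to agree. We arrange that when assigning slots, using the two floors at level zero for the two sides of the spine.

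In barycentric coordinates, there are only boundedly many possibilities for $R$, $M_P$ and the prescribed boundary maps. Choose $h$ once for each possibility. Choose also a triangulation of $R$ on whose simplices $\alpha_P$ has constant Jacobian and $h$ is affine into a single $\Delta_U$.

**The map.** Pull Lebesgue measure back to $R$ by $\alpha_P$ and by $\varphi_P\circ h$. The two measures have equal mass by (2). Their densities are constant on simplices and comparable to $2^{-nkd}$. After normalizing, Lemma 3 gives a $C$-bi-Lipschitz map $\psi_P$ carrying the first to the second. Define
$$g=\varphi_P\circ h\circ\psi_P\circ\alpha_P^{-1}\qquad\text{on }R_P.$$
This map is $C$-Lipschitz, because the scale factors $2^{nk}$ and $2^{-nk}$ cancel. Its Jacobian is $1$ almost everywhere. Since $\psi_P$ fixes $\partial R$, the definitions agree on ports.

Each level has finitely many boxes, and their heights tend to zero. The regions $R_P$ therefore form a locally finite cover of $\operatorname{int}K$. Hence $g$ is $C$-Lipschitz along segments in $\operatorname{int}K$, and extends to a $C$-Lipschitz map on $K$.

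The interior of $K$ is the disjoint union of the interiors of the $R_P$ and the relative interiors of the ports. The map $g$ takes it bijectively onto the disjoint union of the cells and the relative interiors of the tree windows. This union is dense in $\mathcal C_1$, so $g(K)=\mathcal C_1$. ∎

## 2 Supporting theory

### 2.1 Flat sets

We use a small constant $\varepsilon=\varepsilon(d)$. The upper bounds imposed on it involve only constants that do not depend on $\varepsilon$.

For $A\subset\mathbb R^d$, let $\mathcal C(A)$ be the set of $z\in\mathcal C$ whose closed unit ball meets $A$. Call $A$ *flat* if, for every $p\in A\setminus\Omega$ and $z,z'\in\mathcal C(A)$, the unit vectors $u,u'$ along $p-z$ and $p-z'$ satisfy
$$\min(|u-u'|,|u+u'|)\le\varepsilon.$$
Subsets of flat sets are flat. Let $\eta(y)$ be the supremum of the radii in $[0,\varepsilon]$ for which the open ball about $y$ is flat. Then $\eta$ is $1$-Lipschitz, and
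$$\eta(y)\ge\min(\varepsilon,1-\rho(y)).\tag{3}$$

**Lemma 4 (Two sheets).** *Let $A$ be compact, convex and flat, of diameter at most $\varepsilon$. Suppose $A\not\subset\Omega$ and $\mathcal C(A)\ne\emptyset$. The relation $|z-z'|<1$ splits $\mathcal C(A)$ into one or two classes $\mathcal C^\pm$. There is a unit vector $e$ such that, for $x\in A$ and $z\in\mathcal C^\pm$, the unit vector along $x-z$ is within $6\varepsilon$ of $\pm e$. Consequently, with $f^\pm=\operatorname{dist}(\cdot,\mathcal C^\pm)-1$, the functions $f^\pm(x)\mp e\cdot x$ are $6\varepsilon$-Lipschitz on $A$, and*
$$\Omega\cap A=\{x\in A:\min(f^+(x),f^-(x))<0\}.$$

If there is one class, we call it $\mathcal C^+$, put $f^-=+\infty$, and omit assertions about $f^-$.

*Proof.* Fix $p\in A\setminus\Omega$ and $z_0\in\mathcal C(A)$, and let $e$ point along $p-z_0$. Every $z\in\mathcal C(A)$ has $1\le|p-z|\le1+\varepsilon$. Flatness gives $|p-z\mp e|\le2\varepsilon$ for one choice of sign, and this defines the classes. For $x\in A$ we get $|x-z\mp e|\le3\varepsilon$, and normalizing at most doubles the error. The normalized vector is the gradient of $|x-z|$. Taking an infimum over $z$ preserves the Lipschitz bound. ∎

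The next estimate is the source of the exponent $d-2$. It adapts the usual argument for singular sets of convex functions [16].

**Lemma 5 (Creases).** *For $x\in\mathbb R^d$, $t>0$ and $0<b\le1$,*
$$\nu(\{\eta\le t\}\cap B(x,b))\le Ct^2b^{d-2}.$$

*Proof.* We may assume $t<\min(b,\varepsilon/2)$. If $\eta(y)\le t$, then $B(y,2t)$ is not flat. It therefore contains a point $p\notin\Omega$ with centres $z,z'\in\mathcal C$ such that $1\le|p-z|,|p-z'|\le1+4t$ and the lines $pz$, $pz'$ make an angle at least $\varepsilon$.

Let $\kappa$ be a small multiple of $\varepsilon$. Divide the triples arising from $y\in B(x,b)$ into boundedly many groups, within each of which $p$, $p-z$ and $p-z'$ vary by at most $\kappa$. Take two triples in one group and put $w=p_2-p_1$. Expanding $|p_2-z_1|^2\ge1$ and $|p_1-z_2|^2\ge1$ gives
$$w\cdot(p_1-z_1)\ge-5t-\kappa|w|/2,\qquad w\cdot(p_2-z_2)\le5t+\kappa|w|/2.$$
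The same holds for the primed centres. If $a=p-z$ and $a'=p-z'$ come from a fixed member of the group, it follows that
$$|w\cdot a|,\ |w\cdot a'|\le5t+2\kappa|w|.$$
The component of $w$ in the span of $a,a'$ is thus at most an absolute constant times $(t+\kappa|w|)/\varepsilon$. For small $\kappa$ we obtain $|w|\le2|\Pi w|+Ct$, where $\Pi$ projects onto the $(d-2)$-dimensional orthogonal complement.

Cover the projection of the group by $C(b/t)^{d-2}$ balls of radius $t$. The points $y$ associated with each ball form a set of diameter at most $Ct$. Summing their volumes proves the lemma. ∎

### 2.2 Proof of Lemma 1

**The triangulation.** The closed set $E=\{\eta=0\}$ is null by Lemma 5. Its complement is tiled by the maximal dyadic cubes $Q$ with $\operatorname{diam}Q\le\min_Q\eta/100$. These satisfy $\operatorname{diam}Q\ge\max_Q\eta/202$, so touching cubes differ in size by at most a factor of two.

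Take the usual Whitney triangulation: in order of increasing dimension, cone from its centre each face that is not subdivided by smaller cubes. Only finitely many simplex shapes occur.

Choose $\theta\le1/100$ so that any displacements of the vertices $v$ by at most $\theta\eta(v)$ interpolate affinely to a function of gradient norm at most $1/2$. Extended by zero on $E$, this function is $1/2$-Lipschitz. The displaced simplices therefore again triangulate $\mathbb R^d\setminus E$, and each satisfies
$$c_1\eta(y)\le\operatorname{inradius}\Delta\le\operatorname{diam}\Delta\le\eta(y)/20\qquad(y\in\Delta).\tag{4}$$
Neither $\theta$ nor $c_1$ depends on $\varepsilon$. Require $\varepsilon\le\min(\theta/48,c_1/2)$.

As in Whitney's method [15], we move the vertices away from the sheets. For a vertex $v$, let $A_v=B(v,\eta(v)/2)$. If Lemma 4 does not apply to $A_v$, leave $v$ in place. Otherwise consider the four points $v+i\theta\eta(v)e/3$, $0\le i\le3$. Each of
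$$f^+,\qquad f^-,\qquad (f^+-f^-)/2$$
is monotone along $e$ at rate at least $1/2$. So each has absolute value below $\theta\eta(v)/12$ at no more than one of these points. Move $v$ to a point where this happens for none of the three functions.

**The cells.** Let $\Delta$ be a displaced simplex, of diameter $s$. If $\Delta$ misses $\Omega$, it contains no cell. If $\Delta\subset\Omega$, its interior is a cell owning every vertex, and $\varphi_U$ is the identity.

Otherwise let $A$ be the closed $s$-neighbourhood of $\Delta$. For each original vertex $v$ we have $s\le\eta(v)/30$ and $A\subset A_v$. Apply Lemma 4 to $A$, and now let $f^\pm$ denote the resulting functions.

The classes for $A$ lie in distinct classes for $A_v$. If $f^+$ or $f^-$ is at most $s$ at the displaced vertex, then the nearest centre in the corresponding class for $A_v$ belongs to $\mathcal C(A)$. The two distance functions then agree at that vertex. Hence every vertex of $\Delta$ satisfies $|f^\pm|\ge\theta s$, and also $|f^+-f^-|\ge2\theta s$ if both values are negative.

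Put
$$H^\pm=\max\big(f^\pm,(f^\pm-f^\mp)/2\big),\qquad U^\pm=\{H^\pm<0\}\cap\operatorname{int}\Delta.$$
The sets $U^\pm$ are disjoint and cover $\Omega\cap\operatorname{int}\Delta$, apart from the null set $\{f^+=f^-\}$. The nonempty ones are cells. The functions $H^\pm$ are $1$-Lipschitz, and
$$H^\pm(x)\mp e\cdot x\ \text{ is }6\varepsilon\text{-Lipschitz on }\Delta,\qquad |H^\pm|\ge\theta s\ \text{ at every vertex}.\tag{5}$$

Let $U^\pm$ own the vertices where $H^\pm<0$. Each vertex of $\Delta$ in $\Omega$ then has exactly one owner in $\Delta$. By (5), a nonempty $U^\pm$ owns any vertex minimizing $\pm e\cdot x$.

**The maps.** By symmetry, consider $U=U^+$ and $H=H^+$. Fix an owned vertex $v$, with opposite facet $F$. For $q\in F$ and $t\in[0,1]$, put $H_q(t)=H(v+t(q-v))$. Then $H_q(0)\le-\theta s$, and every difference quotient of $H_q$ is within $\theta s/8$ of $e\cdot(q-v)$. Thus
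$$\text{either }H_q<-\theta s/2\text{ on }[0,1],\quad\text{or }H_q\text{ increases at rate at least }\theta s/4.\tag{6}$$
It follows that
$$U=\{v+t(q-v):q\in\operatorname{relint}F,\ 0<t<\tau(q)\},$$
where $\tau(q)\in[\theta,1]$ is the zero of $H_q$, or $1$ if there is none.

If $\tau(q)<1$ and $|q-q'|\le\theta s/2$, then $H_{q'}(\tau(q))\ge-|q-q'|$. By (6), $\tau(q')\le\tau(q)+4|q-q'|/(\theta s)$. So $\tau$ is $C/s$-Lipschitz. Also $\tau(q)=1$ when $q$ is within $\theta s/2$ of another owned vertex, since then $H_q(1)<0$.

Fix a Lipschitz function $\chi:[0,1]\to[0,1]$ that vanishes on $[0,(\theta/2)^d]$ and equals $1$ on $[\theta^d/2,1]$. Define
$$J(w,q)=1-\frac{1-\tau(q)^d}{\int_0^1\chi}\,\chi(w),\qquad T(t,q)=\Big(\int_0^{t^d}J(w,q)\,dw\Big)^{1/d}.$$
Then $\theta^d/2\le J\le1$ and $T(1,q)=\tau(q)$. Moreover $T(t,q)=t$ whenever $t\le\theta/2$ or $\tau(q)=1$. Therefore
$$v+t(q-v)\longmapsto v+T(t,q)(q-v)$$
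is a $C$-bi-Lipschitz map of $\Delta$ onto $\overline U$ that fixes all windows at owned vertices.

Lebesgue measure is a constant multiple of $d(t^d)\,dq$. The Jacobian of this map is therefore $J(t^d,q)$, which is $C/s$-Lipschitz on $\Delta$. Precomposing with the map of Lemma 6, transferred affinely to $\Delta$, makes the Jacobian constant and leaves the boundary values unchanged. This is $\varphi_U$. ∎

### 2.3 Proof of Lemma 2

**The spine.** Take the closed cubes of diameter $1/10$ in a fixed grid that meet $\mathcal C$. Since $\mathcal C$ is connected, they are connected through facets. Choose a spanning tree of them. The familiar walk around this tree can be realized as a simple closed polygon that lies in the cubes and enters each one.

For $d=2$, draw the tree between the cube centres and take the boundary of its sup-norm neighbourhood of radius a quarter of the side. For $d\ge3$, mark two fixed points inside each grid facet, and cross each tree facet once at each point. Inside each cube, join the required pairs by disjoint polygonal arcs, chosen once for each of the finitely many pairings. If there is only one cube, use a fixed triangle.

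Delete a short open segment of fixed length to obtain an arc $\Gamma$. Only finitely many local patterns occur. Hence two points of $\Gamma$ at distance $t\le c$ are joined by a subarc of length at most $Ct$, with constants independent of $\varepsilon$.

The simplices meeting $\Gamma$ lie in $\Omega$, have diameter comparable to $\varepsilon$, and are connected through facets. Let the spine be a simple path of such simplices joining the endpoints of $\Gamma$. Consecutive simplices meet $\Gamma$ at points at most $C\varepsilon$ apart along the arc. For small $\varepsilon$, the spine therefore passes within $1/4$ of every point of $\mathcal C$.

**Reaching a larger cell.** We claim that for some $m=m(d)$, every cell is within $m$ steps of the spine or of a cell at least twice its size $s_U$.

If a vertex $v$ lies in $\Omega$, every simplex containing $v$ has a cell owning it. These boundedly many cells are connected to one another through the facets containing $v$.

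Suppose $1/2\le\rho(v)<1$. Let $z$ be a nearest centre and $u=(v-z)/|v-z|$. By (4), the star of $v$ contains a ball about $v$ of radius $c_1\eta(v)$. Some neighbouring vertex $w$ thus has $u\cdot(w-v)\le-c_1\eta(v)$. With $c_2=c_1/2$,
$$\rho(w)\le\rho(v)+u\cdot(w-v)+|w-v|^2\le\rho(v)-c_2\eta(v).\tag{7}$$

In any simplex containing $v$ and $w$, the same cell owns both. This is clear if the simplex lies in $\Omega$. Otherwise, say $z\in\mathcal C^+$. Since $z$ is a nearest centre, $U^+$ owns $v$. Since $|u-e|\le6\varepsilon$, (5) gives $H^+(w)\le-\theta s+12\varepsilon s<0$.

Start from a vertex $v_0$ owned by a cell $U$, and repeat this step while $\rho(v_i)\ge1/2$. By (3) and (7), $\eta(v_i)\ge c_2\eta(v_0)$ throughout. Hence
$$1-\rho(v_i)\ge i\,c_2^2\,\eta(v_0).$$
Run at most $\lceil2/(c_1c_2^2\varepsilon)\rceil$ steps.

If we reach $\rho(v_i)<1/2$, a segment in some $B(z,1/2)$ joins $v_i$ to the spine. The boundedly many simplices meeting it lie in $\Omega$ and supply the required path. Otherwise the last vertex has
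$$\eta(v_i)\ge\varepsilon(1-\rho(v_i))\ge2\eta(v_0)/c_1.$$
By (4), its owners have size at least $2s_U$. This proves the claim.

**Generations.** Let $T_0$ be the spine. Inductively, suppose $T_{j-1}$ contains all cells of size greater than $2^{-j+1}$. Every cell of size in $(2^{-j},2^{-j+1}]$ is within $m$ steps of $T_{j-1}$. For each cell at graph distance between $1$ and $m$ from $T_{j-1}$, choose a neighbour one step closer. Form $T_j$ by adding the resulting paths from the cells in this size range. The new cells have generation $j$.

Adjacent cells have comparable sizes by (4), which gives properties 1 and 2. A chain of ancestors contains at most $m$ cells of each generation. So the descendants of a cell of generation $i$ lie within $C2^{-i}$ of it. Those of generation $j$ are disjoint, have volume at least $c2^{-jd}$, and lie in $\{\eta\le C2^{-j}\}$. By Lemma 5, applied to boundedly many balls, their number is at most
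$$C\,2^{jd}\,2^{-2j}\,2^{-i(d-2)}=C\,2^{(j-i)(d-2)}.\qquad ∎$$

### 2.4 Proof of Lemma 3

This is a quantitative form, relative to the boundary, of the PL version of Moser's theorem in [10].

Identify two simplices sharing a facet, piecewise affinely, with a fixed convex bipyramid. Let its apexes be $\pm e_d$, and let its equatorial simplex be centred at $0$. For $|u|<1$, let $\psi_u$ fix the boundary, send $0$ to $ue_d$, and be affine on the cone from $0$ over each boundary facet.

The Jacobian of $\psi_u$ is $1-u$ on the upper simplex and $1+u$ on the lower. So $\psi_u$ carries the measure with these two densities to Lebesgue measure. The map $\psi_{u'}^{-1}\circ\psi_u$, extended by the identity, therefore transfers mass between the two simplices and keeps the density constant on each. It is uniformly bi-Lipschitz while their masses stay comparable.

Write $\mu'-\mu$ as a sum of transfers along a spanning tree of the dual graph. Each transfer is at most the total mass. Perform them in $N$ rounds, moving the fraction $1/N$ of each per round. After every round the measure is a convex combination of $\mu$ and $\mu'$. For $N$ large in terms of $A$ and the triangulation, all intermediate densities lie in $[1/(2A),2A]$. The composition of these maps is the required homeomorphism. ∎

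## 3 Additional lemmas

**Lemma 6.** *Let $J$ be an $A$-Lipschitz function on the standard $d$-simplex, with values in $[1/A,A]$ and mean $\bar J$. A $C(A,d)$-bi-Lipschitz homeomorphism, fixing the boundary pointwise, carries $\bar J\,dx$ to $J\,dx$.*

*Proof.* There is a bi-Lipschitz map of constant Jacobian from the simplex to the ball, through the cube [9, 10]. We may therefore work on the ball. By [5, Theorem 2], every mean-zero $f\in C^{0,1/2}$ is the divergence of a field $u$ that vanishes on the boundary and satisfies $\|u\|_{C^{1,1/2}}\le C\|f\|_{C^{0,1/2}}$.

Take $f=\bar J-J$ and $J_t=(1-t)\bar J+tJ$. The field $u/J_t$ is uniformly Lipschitz, and $J_t$ solves its continuity equation. Its time-one flow is the required map, as in [12]. ∎

The next lemma collects standard facts from [13, Chapter 3]. The extension statement follows by applying the disc theorem to one disc at a time, and then coning.

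**Lemma 7.** *Gluing two PL $d$-balls along a PL $(d-1)$-ball in their boundaries gives a PL ball. So does cutting finitely many disjoint rectangular dents into the interiors of faces of a box.*

*Let $M,M'$ be oriented PL $d$-balls. Suppose finitely many disjoint PL $(d-1)$-balls in $\partial M$ are mapped into $\partial M'$ by orientation-preserving PL embeddings with disjoint images. If $d=2$, suppose their cyclic order is preserved. Then these embeddings extend to an orientation-preserving PL homeomorphism $M\to M'$.*

## 4 Necessity and sharpness

*Proof of Corollary 1.* Suppose $g$ is a parametrization. By invariance of domain, $g(\operatorname{int}K)$ is open. It is also connected and dense in $\mathcal C_\sigma$, so $\operatorname{int}\mathcal C_\sigma$ is connected.

Conversely, suppose $\operatorname{int}\mathcal C_\sigma$ is connected. The set $\mathcal C_{\sigma/2}$ has finitely many components. Join them by a finite union $G$ of arcs in $\operatorname{int}\mathcal C_\sigma$. Choose $0<\sigma'\le\sigma/2$ with $G+B(0,\sigma')\subset\mathcal C_\sigma$. Then $\mathcal C_{\sigma-\sigma'}\cup G$ is compact and connected, and its $\sigma'$-expansion is $\mathcal C_\sigma$. Apply Theorem 1. ∎

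*Proof of Theorem 2.* We use the inequality of Dyer and Frieze [6]. For a measurable partition $(R_1,R_2,R_3)$ of a convex body $K$, it states that
$$\nu(R_3)\ge\frac{2\operatorname{dist}(R_1,R_2)}{D_K}\min(\nu(R_1),\nu(R_2)).\tag{8}$$

Take $\sigma=1$. Apply to each coordinate the continuous function that sends $[4i-1,4i+1]$ to $4i$, for $i\in\mathbb Z$, and is affine in between. This defines a $2$-Lipschitz map $\pi:\mathcal C_1\to\mathcal C$. The preimage of an open edge is a cylinder of volume $2\nu_{d-1}$. The preimage of a vertex has volume at most $\nu_d+2d\nu_{d-1}\le3d\nu_{d-1}$.

Since $K$ is simply connected, $\pi\circ g$ lifts to the universal covering tree of $\mathcal C$. The lift is $2L$-Lipschitz for the path metric. Push Lebesgue measure forward by it, and restrict attention to a finite subtree containing the image. The same bounds hold for the masses of its edges and vertices.

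Removing an open edge leaves two sides, whose preimages in $K$ are at least $2/L$ apart. By (8), the lighter side has mass at most $\nu_{d-1}LD_K/2$.

Orient each edge towards its heavier side, breaking ties arbitrarily, and take a vertex with no outgoing edge. Add the masses of this vertex, its at most $2d$ edges, and the sides beyond them. This gives
$$\nu(\mathcal C_1)\le d\nu_{d-1}(7+LD_K)\le3d\nu_{d-1}LD_K,$$
where the last step uses $LD_K\ge\operatorname{diam}\mathcal C_1\ge6$. ∎

## 5 Notation

- $B(x,b)$ is the closed ball of radius $b$ about $x$, and $\nu_m$ is the volume of the unit ball in $\mathbb R^m$.
- $D_K$ is the diameter of $K$, and $D_xg$ is the derivative of $g$ at $x$. "Jacobian" refers to its determinant.
- A convex body is a compact convex set with nonempty interior.
- $a\asymp b$ means $cb\le a\le Cb$, with positive constants depending only on $d$.

## REFERENCES

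[1] Y. Abbasi-Yadkori. Fast mixing random walks and regularity of incompressible vector fields. arXiv:1611.09252, 2016.

[2] Y. Abbasi-Yadkori, P. Bartlett, V. Gabillon, and A. Malek. Hit-and-Run for sampling and planning in non-convex spaces. *AISTATS*, 2017.

[3] S. Alpern and V. S. Prasad. *Typical Dynamics of Volume Preserving Homeomorphisms*. Cambridge University Press, 2000.

[4] D. Burago and B. Kleiner. Separated nets in Euclidean space and Jacobians of biLipschitz maps. *Geom. Funct. Anal.* 8, 1998.

[5] B. Dacorogna and J. Moser. On a partial differential equation involving the Jacobian determinant. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 7, 1990.

[6] M. Dyer and A. Frieze. Computing the volume of convex bodies: a case where randomness provably helps. *Proc. Sympos. Appl. Math.* 44, 1991.

[7] I. Fonseca and G. Parry. Equilibrium configurations of defective crystals. *Arch. Rational Mech. Anal.* 120, 1992.

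[8] A. Green. Notes for the week of 3/20/19 – 3/27/19. May 2019.

[9] J. A. Griepentrog, W. Höppner, H.-C. Kaiser, and J. Rehberg. A bi-Lipschitz continuous, volume preserving map from the unit ball onto a cube. *Note Mat.* 28, 2008.

[10] A. Henriques and I. Pak. Volume-preserving PL-maps between polyhedra. Preprint, 2004.

[11] C. McMullen. Lipschitz maps and nets in Euclidean space. *Geom. Funct. Anal.* 8, 1998.

[12] J. Moser. On the volume elements on a manifold. *Trans. Amer. Math. Soc.* 120, 1965.

[13] C. Rourke and B. Sanderson. *Introduction to Piecewise-Linear Topology*. Springer, 1972.

[14] F. Schlenk. Volume preserving embeddings of open subsets of $\mathbb R^n$ into manifolds. *Proc. Amer. Math. Soc.* 131, 2003.

[15] H. Whitney. *Geometric Integration Theory*. Princeton University Press, 1957.

[16] L. Zajíček. On the differentiation of convex functions in finite and infinite dimensional spaces. *Czechoslovak Math. J.* 29, 1979.

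[17] Geometric properties of images of a ball under incompressible Sobolev mappings. arXiv:2612.28066, 2026.
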